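# Error Carousels in Multidimensional Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional LSTM cell with an open forget gate passes the gradient between all pairs of time steps at once. The multidimensional Stable and Leaky cells are known to preserve the gradient of one input, for which the gates have been set. We ask how much gradient a single setting of the gates can guarantee for all pairs of positions in an $n\times\dots\times n$ array whose displacement has aspect ratio at most $\kappa$. Constant gates guarantee only an exponentially small amount. We show that the optimum in dimension $D$ is $n^{-(D-1)+o(1)}$, and that the multidimensional LSTM cannot improve this exponent unless some gradient exceeds one. In two dimensions the optimum is $n^{-1}(\log n)^{-\Theta(\kappa)}$. The settings that attain these rates are explicit.

## 1 Introduction

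Recurrent neural networks learn long-term dependencies with the help of the constant error carousel of the long short-term memory (LSTM) cell (Hochreiter and Schmidhuber, 1997). Graves et al. (2007) carried this cell over to multidimensional (MD) data. Leifert et al. (2016) found that its gradient can then explode. They proposed the Stable, Leaky and LeakyLP cells, which take a convex combination of the previous states.

These cells allow a non-vanishing gradient in the following sense: once an input position has been chosen, some gate activations preserve its gradient. The one-dimensional carousel does more, because one choice of gates serves all positions. In this paper we ask how much of that stronger property survives in several dimensions.

One might expect very little, since a convex combination sends the error in a preferred direction and loses it exponentially fast in the others. We show that position-dependent gates avoid this. On an $n\times n$ image, the best gradient that one setting can guarantee for all pairs of aspect ratio at most $\kappa$ lies between
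$$\frac{1}{n(\log n)^{C\kappa}}\qquad\text{and}\qquad\frac{1}{n(\log n)^{c\kappa}}$$
for large $n$, with absolute constants $C>c>0$.

Section 2 recalls the cells and related work. Section 3 defines the guaranteed gradient and gives first upper bounds. Section 4 attains the optimal exponent in every dimension. Section 5 determines the logarithmic correction for images. The theorems are proved in Appendix A.

## 2 Previous Work

### 2.1 The Cells

A cell of dimension $D\ge2$ has one internal state $s^x$ at each *date* $x\in B_n=\{1,\dots,n\}^D$. We number the dates against the scanning direction, so that the error travels towards larger coordinates. The state update is
$$s^x=(\text{gated input at }x)+\sum_{d=1}^D a_d(x)\,s^{x+e_d}.$$
In the MD LSTM, each $a_d(x)$ is the activation of its own forget gate. The Stable, Leaky and LeakyLP cells have one forget gate $\phi$ and $D$ lambda gates, and
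$$a_d(x)=y_\phi^x\,\frac{y_{\lambda,d}^x}{\sum_{d'}y_{\lambda,d'}^x}.\tag{1}$$

Following Leifert et al. (2016), we treat the gate activations as freely selectable and use the *truncated gradient*, which ignores how gates and inputs depend on earlier outputs. It is exact when there is no such dependence. The truncated value of $\partial s^x/\partial s^y$ is
$$G(x,y)=\sum_{\pi}\ \prod_{(v,\,v+e_d)\in\pi}a_d(v),$$
where $\pi$ runs over the increasing lattice paths from $x$ to $y$. Leifert et al. prove that (1) implies $0\le G\le1$. They also prove that, for any one date $y$, the gates can bring $G(x,y)$ arbitrarily close to $1$ for all $x\le y$.

### 2.2 Later Work and Related Ideas

A condition of the same kind stabilizes spatial propagation networks (Liu et al., 2017). The closest later work is that of Pöppel et al. (2025), who distinguish two modes of propagation. Their P-mode, in its practical form, corresponds to (1). They analyse it for constant gates and describe its receptive field as roughly a line. Their D-mode reaches a whole quadrant without decay, but it keeps states on the edges and so has two states per pixel. Our results concern one state per date. For such cells we know of no earlier simultaneous guarantee better than an exponentially small one.

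We borrow several ideas from other fields.

- Ranking lattice lines by the power of two dividing their coordinate is the binary hierarchy of roads of Aldous (2014).
- Dependent environments can produce flat pieces in the limit shapes of percolation models (Häggström and Meester, 1995; Bakhtin et al., 2023). This is the analogue of subexponential decay in a range of directions, but it gives no polynomial rate.
- We use the decomposition of Whitney (1934) and the duality of Siegmund (1976). Lemma 10 is a form of the variation diminishing principle (Karlin, 1968).

## 3 The Gradient Floor of a Cell

A *setting* is a family $a_d(x)\ge0$ with $\sum_d a_d(x)\le1$. It is *open* if all these sums equal $1$. For an open setting, $G(x,y)$ is the probability that a random walk started at $x$ visits $y$, where the walk moves from $v$ to $v+e_d$ with probability $a_d(v)$.

Logistic gates in (1) approximate every setting. Moreover, replacing $y_\phi=1$ by $y_\phi=1-1/(Dn)$ lowers $G$ by at most a factor $e$.

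Throughout, $\kappa\ge3$ is an integer and logarithms are natural.

**Definition 1 (Gradient floor).** A pair of dates $(x,y)$ is *$\kappa$-oblique* if
$$0<\max_d\,(y_d-x_d)\le\kappa\min_d\,(y_d-x_d).$$
The *floor* of a setting is the minimum of $G(x,y)$ over all $\kappa$-oblique pairs in $B_n$. We write $g_D(n,\kappa)$ for the largest floor of any setting.

Since $G$ is continuous and nondecreasing in the $a_d(x)$, the largest floor is attained by an open setting.

**Remark 2.** Let $D=2$.

(a) Pairs parallel to an axis have to be excluded. The product of $a_1(v)a_2(v)$ over $v\in B_{n-1}$ is at most $4^{-(n-1)^2}$. It is also a product of $2(n-1)$ gradients along whole rows and columns. So in every setting, one of these is at most $2^{-(n-1)}$.

(b) Constant gates have an exponentially small floor. If, say, $a_1\le1/2$, the displacement $(2m,m)$ has gradient $\binom{3m}{m}a_1^{2m}a_2^m\le(27/32)^m$.

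The error has to spread over about $n^{D-1}$ dates, which limits the floor. The unnormalized gates of the MD LSTM hardly help.

**Theorem 3 (Upper bounds).** There is a constant $C_D$ such that, for large $n$:

1. $g_D(n,\kappa)\le C_D\,n^{-(D-1)}$.
2. If arbitrary coefficients $a_d(x)\ge0$ satisfy $G\le1$ on $B_n$, then some $\kappa$-oblique pair has $G(x,y)\le C_D(\log n/n)^{D-1}$.

**Proof.** See Appendix A.1. ∎

## 4 Lambda Gates for Any Dimension

The normalization in (1) describes a race between $D$ exponential clocks. We let each clock stall now and then, on every scale, so that any coordinate can fall far behind the others. Let $\nu(i)$ be the largest power of two dividing $i$.

**Definition 4 (Ruler setting).** For $0<\varepsilon\le1$, the *ruler setting* is the open setting with
$$y_{\lambda,d}^x=\tfrac12\,\nu(x_d)^{-1-\varepsilon}.$$

**Theorem 5 (Floor of the ruler setting).** The ruler setting has floor at least
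$$2^{-D}e^{-32D\kappa^2/\varepsilon}\,n^{-(1+\varepsilon)(D-1)}.$$

**Proof.** See Appendix A.2. ∎

For fixed $\varepsilon$, these gates depend on neither $n$ nor $\kappa$. Choosing $\varepsilon=(\log n)^{-1/2}$ gives
$$g_D(n,\kappa)\ge n^{-(D-1)}e^{-O(\sqrt{\log n})}$$
for fixed $D$ and $\kappa$. So the exponent in both parts of Theorem 3 is optimal.

## 5 The Two-Dimensional Case

### 5.1 A Setting with a Logarithmic Loss

We call $e_1$ "right" and $e_2$ "up". A *flow* assigns a number $J_d(v)\ge0$ to each edge $(v,v+e_d)$ of $\mathbb Z^2$ such that
$$\rho(v):=J_1(v)+J_2(v)=J_1(v-e_1)+J_2(v-e_2).$$
A positive flow defines the open setting $a_d=J_d/\rho$.

We build flows from tilings. A *dyadic interval* has the form $[a2^b,(a+1)2^b]$ with integers $a$ and $b\ge0$. A *dyadic square* is a product of two such intervals of equal length. We identify the unit faces of the lattice with their centres.

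**Definition 6 (Flow of a tiling).** Given a tiling of the plane by dyadic squares, put $\psi(z)=c_2-c_1$, where $c$ is the centre of the tile containing the face $z$. The flow on a horizontal edge is $\psi(\text{face above})-\psi(\text{face below})$. The flow on a vertical edge is $\psi(\text{face to the left})-\psi(\text{face to the right})$.

Inflow equals outflow by telescoping, and nonnegativity is checked in Appendix A.3. The flow runs along the tile boundaries.

A line with a large flow carries the error far, but it is hard to cross. We therefore also use tilings that become finer near such lines. Let $N=2^k$ with $n<N\le2n$. For $1\le j\le k$ put
$$L_j=2^{k-j},\qquad \Delta_j(u)=\operatorname{dist}(u,L_j\mathbb Z).$$
Let $R$ be the integer with $800\kappa\le2^R<1600\kappa$, and let $\alpha=2^{R+13}$.

**Definition 7 (Whitney setting).** For $1\le j\le k$ and $2\le r\le R$, the tilings of *level* $j$ are the following.

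- $\mathcal U_j$ consists of all dyadic squares of side $L_j$.
- To obtain $\mathcal V_{j,r}$, take the maximal dyadic intervals $I$ that satisfy $|I|=1$ or $\operatorname{dist}(I,L_j\mathbb Z)\ge2^r|I|$. Cut each strip $I\times\mathbb R$ into dyadic squares of side $|I|$.
- $\mathcal H_{j,r}$ is the transpose of $\mathcal V_{j,r}$.

Put $\eta_j=j^{-\alpha}-(j+1)^{-\alpha}$ for $j<k$, and $\eta_k=k^{-\alpha}$. Let $\theta_r$ be proportional to $2^{r/2}$, with $\sum_r\theta_r=1$. Give $\mathcal U_j$ the weight $\eta_j/3$, and give each of $\mathcal V_{j,r}$ and $\mathcal H_{j,r}$ the weight $\eta_j\theta_r/3$. The *Whitney setting* is the open setting defined by the weighted sum of their flows.

**Theorem 8 (Floor of the Whitney setting).** There is an absolute constant $C$ such that, for $n\ge n_0(\kappa)$, the Whitney setting has floor at least $n^{-1}(\log n)^{-C\kappa}$.

**Proof.** See Appendix A.3. ∎

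### 5.2 The Loss Cannot Be Avoided

**Theorem 9 (Upper bound for images).** There is an absolute constant $c>0$ such that, for $n\ge n_0(\kappa)$,
$$g_2(n,\kappa)\le n^{-1}(\log n)^{-c\kappa}.$$

**Proof.** See Appendix A.4. ∎

The idea is that a floor near $1/n$ forces the error from one corner to spread almost evenly. Where it spreads evenly, a martingale argument shows that the cell has a preferred direction. So it must be uneven on many scales, and the excesses accumulate.

## 6 Conclusion

One setting of a Stable or Leaky cell can serve all oblique pairs of dates with a gradient of $n^{-(D-1)+o(1)}$, and this exponent is optimal. For images, Theorems 8 and 9 give
$$g_2(n,\kappa)=n^{-1}(\log n)^{-\Theta(\kappa)}.$$
The results are asymptotic, and the constants are far from optimized. They describe what the gates can express, and we make no claim that training finds these settings. For $D\ge3$ it remains open whether the floor can be of the exact order $n^{-(D-1)}$.

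## Appendix A. Proofs

We repeatedly use the following fact. An interval of $m+1$ positive integers has a unique element $i^*$ that maximizes $\nu$. It satisfies $\nu(i^*)\ge m/2$, and every other element has $\nu(i)=\nu(|i-i^*|)\le m$.

### A.1 Proof of Theorem 3

For an integer $k\ge2$, put $u=\lfloor(n-1)/k\rfloor$ and
$$Z=\Big\{z\in\mathbb Z^D:\ \sum_d z_d=0,\ |z_d|\le u/6\text{ for all }d\Big\}.$$
Then $(u/(6D))^{D-1}\le|Z|\le n^{D-1}$. With $\mathbf 1=(1,\dots,1)$, define the layers $S_0=\{\mathbf 1\}$, $S_k=\{(1+ku)\mathbf 1\}$, and $S_i=(1+iu)\mathbf 1+Z$ for $0<i<k$. Any pair from consecutive layers is $\kappa$-oblique, and a path meets each layer at most once. Let $f$ be the minimum of $G$ over the oblique pairs.

For part 1, take $k=2$. In an open setting, $f|Z|\le\sum_{y\in S_1}G(\mathbf 1,y)\le1$.

For part 2, take $k=\lceil\log n\rceil$. Summing over the paths that meet all layers gives $f^k|Z|^{k-1}\le1$. Hence $f\le|Z|^{1/k}/|Z|\le(6eD/u)^{D-1}$. ∎

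### A.2 Proof of Theorem 5

Put $w(i)=\nu(i)^{1+\varepsilon}$, so that $1\le w(i)\le n^{1+\varepsilon}$ for $i\le n$. Fix an oblique pair and let $m=\max_d(y_d-x_d)$.

Let $X^1,\dots,X^D$ be independent continuous-time processes, where $X^d$ starts at $x_d$ and jumps from $i$ to $i+1$ at rate $1/w(i)$. Their joint jump chain is the walk of the ruler setting. The time $T_d$ at which $X^d$ leaves $y_d$ has density $f_d(t)=\Pr(X^d_t=y_d)/w(y_d)$.

Computing the expected time spent at $y$ in two ways gives
$$G(x,y)=\Big(\sum_d\frac1{w(y_d)}\Big)\Big(\prod_d w(y_d)\Big)\int_0^\infty\prod_d f_d(t)\,dt\ \ge\ D\int_0^\infty\prod_d f_d(t)\,dt.$$

Let $b_d$ be the maximum of $w$ on $[x_d,y_d]$, so $b_d\ge(m/(2\kappa))^{1+\varepsilon}$. Then $T_d$ is the sum of an exponential variable with mean $b_d$ and an independent remainder. The remainder has mean at most
$$2\sum_{i=1}^m w(i)\le2m\sum_{2^a\le m}2^{a\varepsilon}\le\frac{4m^{1+\varepsilon}}{\varepsilon}=:A.$$
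By Markov's inequality it is at most $2A$ with probability at least $1/2$. Thus $f_d(t)\ge e^{-t/b_d}/(2b_d)$ for $t\ge2A$, and
$$G(x,y)\ge\frac{D\,2^{-D}\exp\big(-2A\sum_d1/b_d\big)}{\big(\prod_d b_d\big)\big(\sum_d1/b_d\big)}.$$
The denominator is at most $Dn^{(1+\varepsilon)(D-1)}$, and $A/b_d\le16\kappa^2/\varepsilon$. ∎

### A.3 Proof of Theorem 8

#### Crossing rectangles

Consider the walk of any positive flow. The *crossing probability* of a lattice rectangle is the probability that the walk from its lower left corner leaves it through the right side.

For the rectangle $[x,y]$, call this probability $P_1$, and let $\Phi_1$ be the total flow leaving the right side. Define $P_2$ and $\Phi_2$ in the same way for the top side.

**Lemma 10.** $G(x,y)\ge\rho(y)\min(P_1/\Phi_1,\,P_2/\Phi_2)$.

**Proof.** Let $\beta>0$ be the minimum, and put $K(v)=G(x,v)/\rho(v)$. We have $P_1=\sum K(v)J_1(v)$, summed over the right side. So some vertex on the right side has $K\ge\beta$. The same holds on the top side.

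For $v\ne x$,
$$K(v)=\sum_d\frac{J_d(v-e_d)}{\rho(v)}K(v-e_d),$$
which is a convex combination. Also $K(v)=0$ unless $v\ge x$. Going backwards from the two vertices, we therefore find paths from $x$ to the right side and from $x$ to the top side on which $K\ge\beta$.

Suppose $K(y)<\beta$. Then we can go backwards from $y$ through vertices with $K<\beta$ until we reach the left or the bottom side. This path joins two opposite sides of the rectangle, and one of the first two paths joins the other two sides. They share a vertex, a contradiction. ∎

To estimate crossing probabilities, let each vertex choose its outgoing step independently in advance. The height at which the walk leaves a column is then a nondecreasing function of the height at which it enters. This function depends only on the choices in that column. Two consequences follow.

**(M1)** Starting higher on the left side of a rectangle cannot make it less likely to leave through the top.

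**(M2)** Split the columns of $[x,y]$ into consecutive groups. Give the $i$-th group an interval of heights $[h_i,h_i']\subseteq[x_2,y_2]$, with $h_i'\le h_{i+1}$. Then $P_1$ is at least the product of the crossing probabilities of the resulting rectangles.

#### Properties of the tilings

Let $\ell(z)$ be the side of the tile containing the face $z$. Clearly
$$|\psi(z)-(z_2-z_1)|\le\ell(z).\tag{2}$$

**(T1)** An edge inside a tile has flow $0$. An edge between tiles of sides $\ell\le\ell'$ has flow in $[\ell,\ell']$, and it lies on a line whose coordinate is divisible by $\ell'$.

Indeed, the two centres differ by $(\ell+\ell')/2$ across the edge. Along the edge they differ by at most $(\ell'-\ell)/2$, because overlapping dyadic intervals are nested.

For a power of two $w$, a *$w$-gap* is the set of integers strictly between two consecutive multiples of $w$.

**(T2)** The vertical edges that leave a fixed row in the columns of a $w$-gap have total flow at most $2w$. The total is $0$ unless all $w$ adjacent faces have $\ell\le w/2$. The transposed statement also holds.

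Indeed, a tile of side at least $w$ that contains one of these faces contains them all. If there is no such tile, the sum telescopes and (2) gives the bound.

In $\mathcal V_{j,r}$ we have
$$\tfrac13\,2^{-r}\Delta_j(z_1)<\ell(z)\le\max\big(1,\,2^{-r}\Delta_j(z_1)\big).\tag{3}$$
The upper bound follows from the definition. The lower bound holds because the parent interval is not admissible, so that $\Delta_j(z_1)<(2^{r+1}+2)\ell(z)$. Since $r\ge2$, all tilings in Definition 7 satisfy

**(T3)** $\ell(z')\le3\ell(z)+\|z-z'\|_\infty/4$.

From now on, $J$ is the flow of the Whitney setting. The weights sum to $1$, so the bound $2w$ of (T2) holds for $J$. By (T1),
$$J_2(c,h)\le\nu(c),\qquad J_1(c,h)\le\nu(h).$$
The levels $j,\dots,k$ have total weight $j^{-\alpha}$. Bernoulli's inequality and a geometric sum give
$$j^{-\alpha}/\eta_j\le1+j/\alpha,\qquad\theta_r\ge\tfrac14\,2^{(r-R)/2}.\tag{4}$$
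In particular, $\eta_j\ge\eta_*:=k^{-\alpha-1}$ for all $j$. The tiling $\mathcal U_k$ gives every edge a flow of at least $\eta_*/3$.

#### The crossing estimate

**Lemma 11.** Every $\kappa$-oblique pair with $m=\max_d(y_d-x_d)$ has $P_1\ge c_\kappa m/N$, where $c_\kappa>0$ depends only on $\kappa$.

**Proof.** Let $i^*$ maximize $\nu$ on $[x_1,y_1]$, and write $\nu(i^*)=L_j$. Then $L_j\ge m/(2\kappa)$.

We write $A\gtrsim B$ if $A\ge(2j)^{-C}B$ with $C$ depending only on $\kappa$. By (4), $\eta_j\theta_r\gtrsim1$. It suffices to prove
$$P_1\gtrsim e^{-j/2}\,\frac m{L_j}=\Big(\frac2{\sqrt e}\Big)^j\frac mN,\tag{5}$$
because $2>\sqrt e$.

Let $s$ be the largest power of two not exceeding $\max(1,m/(400\kappa))$. Then $m<2^Rs$, so
$$\Delta_j(c+\tfrac12)\le2^Rs\quad\text{for every column }c\in[x_1,y_1].\tag{6}$$
We estimate the crossing probability for three kinds of rectangles.

*(a) One column $c\in[x_1,y_1]$ with $s$ consecutive heights.* By (3) and (6), the tiles of $\mathcal V_{j,R}$ immediately to the right of $c$ have a common side, which is at most $s$. So the flow leaving to the right is $\Phi\ge\eta_j\theta_Rs/3\gtrsim m$.

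The probability of not crossing is at most
$$\prod_h\big(1+J_1(c,h)/\nu(c)\big)^{-1}\le\big(1+\Phi/\nu(c)\big)^{-1}.$$
Hence the crossing probability is at least $\Phi/(\Phi+\nu(c))$. This is $\gtrsim1$ for $c\ne i^*$, and $\gtrsim m/L_j$ for $c=i^*$.

If $m<400\kappa$, then $s=1$ and there are at most $400\kappa$ columns. Crossing them all at height $x_2$ proves (5). So assume $m\ge400\kappa$. Then $y_2-x_2\ge400s$, and $s$ divides $L_j$.

*(b) Consecutive columns within one $s$-gap, with $8s$ consecutive heights.* Let $p$ be the crossing probability. Let $\Phi_{\rm in}$ be the flow entering from the left, and let $\Phi_{\rm out}$ be the flow leaving at the top. The flow is transported by the walk, so (M1) gives $(1-p)\Phi_{\rm in}\le\Phi_{\rm out}$.

We show $2\Phi_{\rm out}\le\Phi_{\rm in}$ for each tiling separately. Suppose the tiling has $\Phi_{\rm out}>0$. Let $z$ be the face above and to the left of the upper left corner, and let $z'=z-8se_2$. By (T2), $\Phi_{\rm out}\le2s$ and $\ell(z)\le s/2$. By (T3), $\ell(z')\le7s/2$. So (2) gives
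$$\Phi_{\rm in}=\psi(z)-\psi(z')\ge4s.$$
It follows that $p\ge1/2$.

*(c) Far columns along one row.* Call a column in $[x_1,y_1]$ *far* if its distance from each of $x_1$, $i^*$ and $y_1$ exceeds $3s$. Take a run of consecutive far columns and a height $h$ that is an odd multiple of $s$. The crossing probability is the product of $J_1/(J_1+J_2)$ over the vertices $(c,h)$ of the run.

By (6), each far column has an index $r=r(c)\in\{2,\dots,R\}$ with
$$2^{r-1}s<\Delta_j(c+\tfrac12)\le2^rs.$$
By (3), the tiles of $\mathcal V_{j,r}$ immediately to the right of $c$ have side in $(s/6,s]$. This side divides $h$, so
$$J_1(c,h)\ge\eta_j\theta_{r(c)}\,s/18\gtrsim m.\tag{7}$$

Call $c$ *special* if $\nu(c)>2^{-R-3}s$. There are at most $1+2^{2R+3}$ special columns. Each has $J_2\le\nu(c)\le m$, so together they contribute a factor $\gtrsim1$.

At the remaining columns, no level $i<j$ contributes to $J_2(c,h)$. For $\mathcal U_i$ this holds because $[x_1,y_1]$ contains no multiple of $L_i$. For the other tilings, both coordinates of the face $(c+\frac12,h+\frac12)$ have distance at least $s/2$ from $L_i\mathbb Z$. By (3) and its transpose, the tile of this face has side greater than $2^{-R-3}s\ge\nu(c)$. By (T1), the edge has no flow.

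The non-special columns lie in $s$-gaps. By (T2), those in a single gap have $\sum J_2\le2sj^{-\alpha}$. The columns with $r(c)=r$ lie within distance $2^rs$ of $x_1$, $i^*$ or $y_1$, so they meet at most $7\cdot2^r$ gaps. Using (7) and (4),
$$\sum_{c\text{ not special}}\frac{J_2(c,h)}{J_1(c,h)}\le\sum_{r=2}^R7\cdot2^r\,\frac{36\,j^{-\alpha}}{\eta_j\theta_r}\le2^{R+12}\Big(1+\frac j\alpha\Big)=\frac{\alpha+j}2.$$
There are at most two maximal runs of far columns, and they meet different gaps because $s$ divides $i^*$. So this bound holds for the sum over both runs, even if they use different heights. Since $J_1/(J_1+J_2)\ge e^{-J_2/J_1}$, all far columns together contribute a factor $\gtrsim e^{-j/2}$.

*Combining the pieces.* The columns that are not far split into at most $21$ single multiples of $s$, among them $i^*$, and at most $21$ runs inside $s$-gaps. With the far runs this makes at most $44$ groups.

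From left to right, give the groups successive bands of $8s$ heights. The bands fit because $352s\le y_2-x_2$. Each band contains a rectangle of the required kind (a), (b) or (c). Now (M2) gives (5). ∎

#### Completing the proof

Fix an oblique pair, with $m$ and $i^*$ as above. Let $h^*$ maximize $\nu$ on $[x_2,y_2]$, and put $W=\nu(h^*)$.

Apply (T2) with the power of two $w\in(m,2m]$. Each side of the rectangle meets at most two $w$-gaps and contains at most one multiple of $w$. Therefore
$$\Phi_1\le W+8m,\qquad\sum_{c\in[x_1,y_1]\setminus\{i^*\}}J_2(c,h^*)\le8m.$$

If $\eta_*W<m$, then $\Phi_1\le9m/\eta_*$, and Lemma 11 gives $P_1/\Phi_1\ge c_\kappa\eta_*/(9N)$.

If $\eta_*W\ge m$, we cross along the row $h^*$, as (M2) permits. The uniform tiling of side $W$ gives $J_1\ge\eta_*W/3\ge m/3$ on this row. The column $i^*$ contributes a factor of at least $\eta_*W/(4N)$, and the other columns together contribute at least $e^{-24}$. Since $\Phi_1\le9W$, we get $P_1/\Phi_1\ge e^{-24}\eta_*/(36N)$.

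The setting is symmetric under transposition, so the same bounds hold for $P_2/\Phi_2$. Lemma 10 yields $G(x,y)\ge c'_\kappa\eta_*^2/N$. For large $n$ this is at least $n^{-1}(\log n)^{-2\alpha-3}$, and $\alpha<2^{24}\kappa$. ∎

### A.4 Proof of Theorem 9

Take an open setting with floor $f=g_2(n,\kappa)$, and extend it outside $B_n$ by $a_1=a_2=1/2$. We may assume $f\ge n^{-1}(\log n)^{-\kappa}$.

Use the coordinates $t=x_1+x_2$ and $u=x_1$. The walk becomes a process $X_t$ with steps $0$ and $1$. Start it at the date $(1,1)$, and put $F(t,u)=\Pr(X_t\le u)$. Then
$$F(t+1,u)=(1-a_1(t,u))\,F(t,u)+a_1(t,u)\,F(t,u-1).\tag{8}$$

A *segment* is a set of consecutive sites at one time. Its *mass* is the probability that the walk visits it. Put
$$\Omega_s=\{(t,u):\ |t-n|\le n/10-s,\ \ |u-n/2|\le n/10-s\}.$$
Let $\mathcal D(s,\mu)$ be the statement that every segment of $s$ sites in $\Omega_s$ has mass at least $\mu s$.

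Every site of $\Omega_1$ lies in $B_n$ and forms an oblique pair with $(1,1)$. So $\mathcal D(1,f)$ holds. On the other hand, the total mass at time $n$ is $1$. Hence, for large $n$,
$$\mathcal D(s,\mu)\text{ with }s\le n/100\quad\Longrightarrow\quad\mu\le10/n.\tag{9}$$

Put $Q=2^{19}$ and $\delta=1/(40000\,Q)$.

**Lemma 12.** Let $s\ge1$ and $k\ge\kappa$ be integers with $fs\ge e^{-\kappa k}$, and let $\mu>0$. Put $H=Q\kappa k2^ks$ and $L=H/\delta$. Then $\mathcal D(s,\mu)$ implies $\mathcal D(L,(1+\delta)\mu)$.

**Proof.** Fix a segment of $L$ sites in $\Omega_L$, and shift the coordinates so that it is $\{0\}\times(0,L]$. Then all of $[0,H]\times(0,L]$ lies in $\Omega_s$.

*Step 1: heavy intervals give excess mass.* A *block* is an interval $(is,(i+1)s]$. An interval in $(H,L]$ is *heavy at time $t$* if it is a union of blocks and its mass exceeds $4\mu$ times its length. Let $E_t$ be the union of the heavy intervals.

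A minimal subfamily that covers $E_t$ covers no site more than twice. So $E_t$ has mass at least $2\mu|E_t|$. Every block outside $E_t$ has mass at least $\mu s$.

A walk that is in $(H,L]$ at a time $t\in[0,H]$ was in $(0,L]$ at time $0$. The fixed segment therefore has mass at least $\mu(L-H+|E_t|)$. It suffices to find such a $t$ with $|E_t|\ge2\delta L$.

*Step 2: heavy intervals occur on every scale.* Let $r\in\{s,2s,\dots,2^{k-1}s\}$, and put $h=Qkr$ and $m=\kappa h$. Then $2m$ divides $H$. Let $T\in\{m,2m,\dots,H\}$, and let $v$ be a multiple of $h$ in $[3H,L-2H]$. Define
$$U^0_t=[v-h,\,v],\qquad U^1_t=[v-(T-t),\ v-(T-t)+h].$$
Call a time $t\in[T-m,T)$ *bad* if $U^0_t\cup U^1_t$ meets an interval of length at least $r$ that is heavy at time $t$. Otherwise call it *good*. We claim that more than $m/1000$ times are bad.

Run a dual walk backwards in time from $Y_T=v$. Given $Y_{t+1}=u$, let $Y_t=u-1$ with probability $a_1(t,u)$, and let $Y_t=u$ otherwise. By (8), $M_t=F(t,Y_t)$ is a martingale as $t$ decreases. Recursion (8) holds for any starting site, so we also have
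$$\Pr(Y_{T-m}\ge u)=\Pr(X_T\le v\mid X_{T-m}=u).$$

Consider the events
$$A_0=\{Y_{T-m}\ge v-h\},\qquad A_1=\{Y_{T-m}<v-m+h\}.$$
On $A_\iota$, for $\iota\in\{0,1\}$, we have $Y_t\in U_t^\iota$ for all $t\in[T-m,T]$.

By the identity above, $\Pr(A_0)$ is the probability that the walk from $(T-m,v-h)$ makes at most $h$ of its next $m$ steps to the right. Likewise, $\Pr(A_1)$ is the probability that the walk from $(T-m,v-m+h)$ makes fewer than $h$ of them upwards. The displacements $(i,m-i)$ and $(m-i,i)$ are oblique whenever $h\kappa/(\kappa+1)\le i<h$. There are more than $s$ such integers $i$. Hence
$$\Pr(A_0),\ \Pr(A_1)>fs\ge e^{-\kappa k}.\tag{10}$$

Suppose that there are only $b\le m/1000$ bad times. Let $t_0$ be the first good time. Let $t_{i+1}$ be the first good time that is at least $t_i+r$; if there is none, put $t_{i+1}=T$ and stop. This gives at most $m/r$ periods, of lengths $\tau_i=t_{i+1}-t_i$. Call a period *long* if $\tau_i>2r$, and *short* otherwise. At least half of the times in a long period are bad, so the long periods have total length at most $2b$.

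Suppose $Y_{t_{i+1}}=u\in U^\iota_{t_{i+1}}$. Then $[u-\tau_i,u]$ meets $U^\iota_{t_i}$. It is contained in an interval of blocks inside $(H,L]$ whose length lies between $r$ and $4\max(\tau_i,r)$. Since $t_i$ is good, this interval is not heavy. Both $M_{t_i}$ and its conditional mean $M_{t_{i+1}}$ lie between $F(t_i,u-\tau_i)$ and $F(t_i,u)$. Therefore
$$|M_{t_i}-M_{t_{i+1}}|\le16\mu\max(\tau_i,r).\tag{11}$$

At time $t_0$, the interval $U^0_{t_0}$ lies to the right of $U^1_{t_0}$, at distance at least $m-b-2h\ge m/3-b$. By $\mathcal D(s,\mu)$, the function $F(t_0,\cdot)$ increases between them by at least $\mu(m/3-b-s)\ge\mu m/4$. Since $M_T$ is deterministic, there are an index $\iota$ and a sign $\sigma$ such that
$$\sigma(M_{t_0}-M_T)\ge\mu m/8\quad\text{on }A_\iota.$$

By (11), the long periods contribute at most $32\mu b\le\mu m/16$ to this difference. So, on $A_\iota$,
$$\sum_{i\text{ short}}\sigma\,(M_{t_i}-M_{t_{i+1}})\,\mathbf 1\{Y_{t_{i+1}}\in U^\iota_{t_{i+1}}\}\ \ge\ \frac{\mu m}{16}.$$
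Read in decreasing order of $i$, these are at most $m/r$ martingale differences, each bounded in absolute value by $32\mu r$.

The inequality of Azuma (1967) states that a sum of $q$ martingale differences bounded by $B$ is at least $a>0$ with probability at most $\exp(-a^2/(2qB^2))$. It gives
$$\Pr(A_\iota)\le\exp(-2^{-19}m/r)=e^{-\kappa k}.$$
This contradicts (10) and proves the claim.

*Step 3: adding up the scales.* For $t\in[0,H)$ and a scale $r$, there is exactly one $T$ with $T-m\le t<T$. Let $N_r(t)$ be the number of $v$ for which $t$ is bad.

There are at least $L/(2h)$ choices of $v$. By Step 2, the average of $rN_r(t)$ over $t$ is therefore at least $L/(2000\,Qk)$. There are $k$ scales, so some $t$ satisfies
$$\sum_r rN_r(t)\ge\frac L{2000\,Q}.$$

Consider a maximal interval of $E_t$, with $\ell$ sites. It can make $t$ bad only at scales $r\le\ell$, and at each such scale for at most $2(\ell/h+2)$ values of $v$. Its contribution to the sum is at most
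$$\sum_{r\le\ell}\Big(\frac{2\ell}{Qk}+4r\Big)\le10\ell.$$
Hence $|E_t|\ge L/(20000\,Q)=2\delta L$, as Step 1 requires. ∎

We now iterate the lemma. Put $s_0=1$ and
$$I_i=\log\frac1{fs_i},\qquad k_i=\lceil I_i/\kappa\rceil,\qquad s_{i+1}=\delta^{-1}Q\kappa k_i2^{k_i}s_i.$$
Let $n$ be large in terms of $\kappa$. As long as $I_i\ge\sqrt{\log n}$, we have $k_i\ge\kappa$. Because $2<e$, we also have $s_{i+1}/s_i\le e^{I_i/\kappa}$. So Lemma 12 applies, and
$$I_{i+1}\ge(1-1/\kappa)I_i\ge e^{-3/(2\kappa)}I_i.$$

By (9), $I_0\ge\frac12\log n$. Put $q=\lfloor\frac\kappa4\log\log n\rfloor$. By induction,
$$I_i\ge\tfrac12(\log n)^{5/8}\ge\sqrt{\log n}\quad\text{for all }i\le q.$$
Thus $\mathcal D(s_q,(1+\delta)^qf)$ holds, and
$$s_q=e^{-I_q}/f\le n(\log n)^\kappa e^{-\sqrt{\log n}}\le n/100.$$
Finally, (9) gives $f\le10(1+\delta)^{-q}/n$. For large $n$ this is at most $n^{-1}(\log n)^{-\delta\kappa/5}$. ∎
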